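\documentclass[11pt,reqno]{amsart}
\usepackage{times}
\usepackage{amssymb,amsmath}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A short proof for the two-step inertial Tseng method]{A Short Convergence Proof for a Two-Step Inertial Tseng Method for Quasimonotone Variational Inequalities in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the theorem of Peng, Luo and Adamu that their two-step inertial Tseng method converges weakly for quasimonotone variational inequalities in a real Hilbert space. The triangle inequality, applied to the whole sequence of increments at once, replaces the construction of a Lyapunov function. Quasimonotonicity, applied on one fixed ball, replaces the case analysis for weak cluster points. The two inertial parameters are controlled through the sum of their absolute values, and the proof covers a slightly larger range of parameters than the original theorem.
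\end{abstract}

\maketitle

\section{Introduction}

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, let $P_C$ be the metric projection onto $C$, and let $A:H\to H$. The variational inequality problem is to
\begin{equation}\label{vip}
\text{find } x^*\in C \text{ with } \langle Ax^*,z-x^*\rangle\ge 0 \text{ for every } z\in C.
\end{equation}
We write $S$ for its solution set.

The extragradient method of Korpelevich \cite{Kor} solves monotone Lipschitz problems with two projections per iteration. The method of Tseng \cite{Tseng} needs only one:
\[
y_k=P_C(x_k-\lambda Ax_k),\qquad x_{k+1}=y_k-\lambda(Ay_k-Ax_k).
\]
Liu and Yang \cite{LY} studied it for quasimonotone operators, with self-adaptive step sizes.

An inertial method takes each step from an extrapolated point. Alvarez and Attouch \cite{AA} analysed the proximal point method with the extrapolation $x_k+\alpha(x_k-x_{k-1})$, and Iyiola and Shehu \cite{IS} did so with the two-step extrapolation
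\[
w_k=x_k+\alpha(x_k-x_{k-1})+\beta(x_{k-1}-x_{k-2}),\qquad \beta\le0\le\alpha .
\]
Mewomo, Nwokoye and Okeke \cite{MNO} combined the latter with Tseng's method and a line search. Peng, Luo and Adamu \cite{PLA} then took the smaller of a self-adaptive and an Armijo-like step size. Their main result \cite[Theorem 4.1]{PLA} is the weak convergence of this method for quasimonotone operators.

\begin{remark}\label{rem:old}
The proof in \cite{PLA}, which follows the pattern of \cite{IS}, is built on a Lyapunov function
\[
\|x_k-q\|^2-\alpha\|x_{k-1}-q\|^2-\beta\|x_{k-2}-q\|^2+c_1\|x_k-x_{k-1}\|^2+c_2\|x_{k-1}-x_{k-2}\|^2 .
\]
The weights $c_1,c_2$ have to be found, and four sign conditions checked, to make it nonnegative and nonincreasing. Weak cluster points are then treated in three cases, one of which needs a sequence of perturbed test points. The later paper \cite{SC}, on a related method, also uses a Lyapunov function and a division into cases.
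\end{remark}

We prove the theorem of \cite{PLA} without either device. There are three changes.
\begin{itemize}
\item We estimate the increments $x_k-x_{k-1}$ together, as one vector in a product space. The inertial term then costs a factor $s=\alpha+|\beta|$, and one inequality between $s$ and the step-size parameter suffices (Lemma \ref{lem:sum}).
\item We identify weak cluster points by one application of quasimonotonicity on a fixed ball (Lemma \ref{lem:ball}).
\item We keep the slack in the projection inequality, which \cite{PLA} discards. It is summable, and the difference of the slacks at two cluster points telescopes. This shows that the two points coincide (Theorem \ref{thm:main}).
\end{itemize}

Several ingredients are borrowed, although we prove all of them below. The one-step estimates are Tseng's \cite{Tseng}, arranged as in the hybrid framework of Solodov and Svaiter \cite{SS}. Boundedness is deduced from a recursion $\varphi_{n+1}\le\alpha\varphi_n+M$ as in \cite{AA}. Our bound on the increments has a scalar $\ell^1$ counterpart in \cite[Lemma A.1]{LFP}. For $\beta=0$ our parameter condition is the known one for inertial Krasnoselskii--Mann iterations, namely \cite[(18)]{MFP} with relaxation parameter $(1+\mu)/2$. The alternative stated in Lemma \ref{lem:ball} goes back to \cite{LY}. Its proof adapts ball arguments used by Aussel and Hadjisavvas \cite{AH} for existence of solutions and by Kiwiel \cite{Kiw} for quasiconvex subgradient methods. The final comparison of two cluster points is a variant of Opial's argument \cite{Op}, and the combination $x_{n+1}-\alpha x_n-\beta x_{n-1}$ that occurs there is also used in \cite{IS,PLA}.

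\section{Preliminaries}

We denote weak convergence by $\rightharpoonup$. A weak cluster point of a sequence is the weak limit of a subsequence.

\begin{definition}
The operator $A:H\to H$ is called
\begin{itemize}
\item[(i)] \emph{$L$-Lipschitz}, where $L>0$, if $\|Ax-Ay\|\le L\|x-y\|$ for all $x,y\in H$;
\item[(ii)] \emph{quasimonotone} if, for all $x,y\in H$, $\langle Ax,y-x\rangle>0$ implies $\langle Ay,y-x\rangle\ge0$.
\end{itemize}
\end{definition}

The set of dual solutions of \eqref{vip} is
\[
S_D=\{q\in C:\ \langle Az,z-q\rangle\ge0\text{ for every }z\in C\}.
\]
If $A$ is continuous, then $S_D\subset S$: given $q\in S_D$ and $x\in C$, take $z=q+t(x-q)$, divide by $t$ and let $t\downarrow0$.

We use the standard facts that $C$ is weakly closed, that every bounded sequence has a weak cluster point, and that a bounded sequence with only one such point converges weakly. We also use the projection inequality
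\begin{equation}\label{proj}
\langle u-P_Cu,\,z-P_Cu\rangle\le0\qquad(u\in H,\ z\in C)
\end{equation}
and the identity
\begin{equation}\label{four}
2\langle a-b,c-d\rangle=\|a-d\|^2+\|b-c\|^2-\|a-c\|^2-\|b-d\|^2 .
\end{equation}
The product $H^n$ carries the norm $(\|u_1\|^2+\dots+\|u_n\|^2)^{1/2}$.

\section{The algorithm}

We first recall the hypotheses and the method of \cite{PLA}.

\begin{assumption}\label{A1}\leavevmode
\begin{itemize}
\item[(i)] $S_D\ne\emptyset$.
\item[(ii)] $A$ is $L$-Lipschitz on $H$ for some $L>0$.
\item[(iii)] If $v_j\in C$ and $v_j\rightharpoonup v$, then $\|Av\|\le\liminf_j\|Av_j\|$.
\item[(iv)] $A$ is quasimonotone on $H$.
\end{itemize}
\end{assumption}

A fifth condition in \cite{PLA} asks that $A$ have only finitely many zeros in $C\setminus S_D$. We omit it, since the theorem assumes that $A$ has no zero in $C$. The abstract of \cite{PLA} mentions removing the Lipschitz condition, but the theorem there assumes (ii), and so do we.

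\begin{assumption}\label{A2}
The parameters $\mu\in(0,1)$, $\alpha$ and $\beta$ satisfy
\begin{itemize}
\item[(a)] $0\le\alpha\le\frac{1-\mu}{3+\mu}$;
\item[(b)] $\max\Big\{2\alpha\frac{1-\mu}{3+\mu}-(1-\alpha),\ \frac12\Big[\alpha(1+\mu)-\frac{(1-\mu)(1-\alpha)^2}{1+\alpha}\Big]\Big\}<\beta\le0$;
\item[(c)] $2\alpha^2\mu-(1-3\alpha)+\mu(1-\alpha)-\beta(4\alpha+3-\mu)+2\mu\beta^2<0$.
\end{itemize}
\end{assumption}

We need only the following consequence of Assumption \ref{A2}:
\begin{equation}\label{par}
\beta\le0\le\alpha,\qquad s:=\alpha+|\beta|<1,\qquad \kappa:=\frac{s(1+s)}{(1-s)^2}<\frac{1-\mu}{1+\mu}.
\end{equation}
Indeed, (a) and (b) give the signs, and then (c) reads
\[
2\mu s^2+(3-\mu)s+4(1-\mu)\alpha|\beta|<1-\mu .
\]
Hence $2\mu s^2+(3-\mu)s<1-\mu$. This forces $s<1$, and it rearranges to $(1+\mu)s(1+s)<(1-\mu)(1-s)^2$.

\begin{algo}[{\cite[Algorithm 3]{PLA}}]\label{alg}
Choose $\gamma,\lambda_0>0$, $l,\mu\in(0,1)$ and $x_{-1},x_0,x_1\in H$. For $k=1,2,\dots$ perform two steps.

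\smallskip\noindent\textbf{Step 1.} Put
\[
w_k=x_k+\alpha(x_k-x_{k-1})+\beta(x_{k-1}-x_{k-2}),\qquad y_k=P_C(w_k-\lambda_kAw_k).
\]
Here $\lambda_k=\min\{\lambda_k^{(1)},\lambda_k^{(2)}\}$, with
\begin{equation}\label{adapt}
\lambda_k^{(1)}=
\begin{cases}
\min\Big\{\dfrac{\mu\|w_k-y_k\|}{\|Aw_k-Ay_k\|},\,\lambda_{k-1}\Big\}&\text{if }Aw_k\ne Ay_k,\\[2mm]
\lambda_{k-1}&\text{if }Aw_k=Ay_k,
\end{cases}
\end{equation}
and $\lambda_k^{(2)}=\gamma l^{m}$ for the least integer $m\ge0$ that satisfies
\begin{equation}\label{armijo}
\gamma l^m\|Aw_k-Ay_k\|\le\mu\|w_k-y_k\| .
\end{equation}
Stop if $y_k=w_k$.

\smallskip\noindent\textbf{Step 2.} Put $x_{k+1}=y_k-\lambda_k(Ay_k-Aw_k)$.
\end{algo}

If the algorithm stops, then $y_k\in S$ by \eqref{proj}, so we consider infinite runs. The step-size rule is implicit, because $y_k$ depends on $\lambda_k$. Our proof applies to every sequence that satisfies the stated relations. It is unchanged if $y_k$ in \eqref{armijo} is read as the trial point $P_C(w_k-\gamma l^mAw_k)$. Remark \ref{rem:steps} covers a fully explicit version of the rule.

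\section{Convergence analysis}

Throughout this section Assumption \ref{A1} and \eqref{par} hold, and $x_k,w_k,y_k,\lambda_k$ come from Algorithm \ref{alg}. We write
\[
d_k=x_k-x_{k-1},\qquad e_k=x_{k+1}-w_k,\qquad g_k(z)=\langle e_k,z-y_k\rangle .
\]

\begin{lemma}\label{lem:step}
For all $k\ge1$ and $z\in C$ we have $\lambda_k\ge\underline\lambda:=\min\{\lambda_0,\gamma,l\mu/L\}>0$ and
\begin{gather}
\|x_{k+1}-y_k\|\le\mu\|w_k-y_k\|,\label{rel}\\
\lambda_k\langle Ay_k,y_k-z\rangle\le g_k(z).\label{gap}
\end{gather}
\end{lemma}

\begin{proof}
The quotient in \eqref{adapt} is at least $\mu/L$. The test \eqref{armijo} is passed once $\gamma l^m\le\mu/L$, so $\lambda_k^{(2)}\ge\min\{\gamma,l\mu/L\}$. Induction gives $\lambda_k\ge\underline\lambda$. By \eqref{adapt}, $\lambda_k\|Aw_k-Ay_k\|\le\mu\|w_k-y_k\|$, which is \eqref{rel}. Finally, Step 2 gives $(w_k-\lambda_kAw_k)-y_k=-e_k-\lambda_kAy_k$, so \eqref{gap} is \eqref{proj} with $u=w_k-\lambda_kAw_k$.
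\end{proof}

\begin{lemma}\label{lem:sum}
The sequence $\{x_k\}$ is bounded, and for every $q\in S_D$ the series
\[
\sum_k\|d_k\|^2,\qquad\sum_k\|w_k-y_k\|^2,\qquad\sum_kg_k(q)
\]
converge.
\end{lemma}

\begin{proof}
Put $p_k=w_k-x_k=\alpha d_k+\beta d_{k-1}$ and
\[
D_n=\sum_{k=0}^{n+1}\|d_k\|^2,\qquad R_n=\sum_{k=1}^n\|w_k-y_k\|^2 .
\]
By the triangle inequality in $H^n$, the vector $(p_1,\dots,p_n)$ has norm at most $s\sqrt{D_n}$. Moreover,
\[
(d_0,d_1,d_2,\dots,d_{n+1})=(0,0,p_1,\dots,p_n)+(d_0,d_1,e_1,\dots,e_n),
\]
so the last vector has norm at least $(1-s)\sqrt{D_n}$. Since $\|e_k\|\le(1+\mu)\|w_k-y_k\|$ by \eqref{rel}, we have shown that
\begin{equation}\label{gain}
\sum_{k=1}^n\|p_k\|^2\le s^2D_n,\qquad (1-s)^2D_n\le D_0+(1+\mu)^2R_n .
\end{equation}

Fix $q\in S_D$ and let $\varphi_k=\|x_k-q\|^2$. As $y_k\in C$, \eqref{gap} gives $g_k(q)\ge0$. Apply \eqref{four} three times, using \eqref{rel} in the first line and dropping $\|x_k-x_{k-2}\|^2$ in the third:
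\begin{align*}
2g_k(q)&\le\|w_k-q\|^2-\varphi_{k+1}-(1-\mu^2)\|w_k-y_k\|^2,\\
2\langle d_k,x_k-q\rangle&=\varphi_k-\varphi_{k-1}+\|d_k\|^2,\\
2\langle d_{k-1},x_k-q\rangle&\ge\varphi_{k-1}-\varphi_{k-2}-\|d_k\|^2 .
\end{align*}
Because $\|w_k-q\|^2=\varphi_k+2\langle p_k,x_k-q\rangle+\|p_k\|^2$ and $\beta\le0$, these yield
\begin{multline*}
\varphi_{k+1}-\varphi_k+2g_k(q)+(1-\mu^2)\|w_k-y_k\|^2\\
\le\alpha(\varphi_k-\varphi_{k-1})+\beta(\varphi_{k-1}-\varphi_{k-2})+s\|d_k\|^2+\|p_k\|^2 .
\end{multline*}
Sum over $k=1,\dots,n$. By \eqref{gain}, the last two terms contribute at most $s(1+s)D_n\le\kappa D_0+\kappa(1+\mu)^2R_n$. Dropping $-\alpha\varphi_0+\beta\varphi_{n-1}\le0$ from the right side, we obtain
\begin{equation}\label{key}
\varphi_{n+1}+2\sum_{k=1}^ng_k(q)+\varepsilon R_n\le\alpha\varphi_n+M,
\end{equation}
where $M=\varphi_1+|\beta|\varphi_{-1}+\kappa D_0$, and $\varepsilon=1-\mu^2-\kappa(1+\mu)^2$ is positive by \eqref{par}.

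All terms on the left of \eqref{key} are nonnegative, so $\varphi_n\le M/(1-\alpha)$ for $n\ge1$ by induction. Thus $\{x_k\}$ is bounded, and so is the right side of \eqref{key}. This bounds $\sum_{k=1}^ng_k(q)$ and $R_n$, and then \eqref{gain} bounds $D_n$.
\end{proof}

\begin{lemma}\label{lem:ball}
Suppose that $v_j\in C$, that $v_j\rightharpoonup v$, and that $\limsup_j\langle Av_j,v_j-z\rangle\le0$ for every $z\in C$. Then $v\in C$, and $v\in S_D$ or $Av=0$.
\end{lemma}

\begin{proof}
Since $C$ is weakly closed, $v\in C$. Suppose that $v\notin S_D$, and choose $z\in C$ with $\eta:=\langle Az,v-z\rangle>0$. For every $u\in H$,
\[
\langle Au,v_j-u\rangle\ge\langle Az,v_j-z\rangle-\big(\|Au-Az\|\,\|v_j-u\|+\|Az\|\,\|u-z\|\big).
\]
The first term on the right tends to $\eta$. Since $A$ is continuous and $\{v_j\}$ is bounded, there is $\delta>0$ such that the bracket is at most $\eta/2$ for all $j$ and all $u$ with $\|u-z\|\le\delta$. So for all large $j$ the left side is positive on this whole ball, and quasimonotonicity gives $\langle Av_j,v_j-u\rangle\ge0$ there. Minimizing over $u$ in the ball, we get
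\[
\delta\|Av_j\|\le\langle Av_j,v_j-z\rangle .
\]
Hence $\|Av_j\|\to0$, and $Av=0$ by Assumption \ref{A1}(iii).
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumption \ref{A1} hold, and let $Ax\ne0$ for all $x\in C$. Let the parameters satisfy Assumption \ref{A2}, or merely \eqref{par}. Then every sequence $\{x_k\}$ generated by Algorithm \ref{alg} converges weakly to a point of $S_D\subset S$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:sum}, $\{x_k\}$ is bounded, $d_k\to0$ and $w_k-y_k\to0$. Hence $x_k-y_k\to0$ and $e_k\to0$. For each $z\in C$, Lemma \ref{lem:step} now gives
\[
\langle Ay_k,y_k-z\rangle\le\|e_k\|\,\|z-y_k\|/\underline\lambda\longrightarrow0 .
\]
The sequences $\{x_k\}$ and $\{y_k\}$ have the same weak cluster points. Since $A$ has no zero in $C$, all of them lie in $S_D$ by Lemma \ref{lem:ball}.

Let $v$ and $v'$ be two such points. We have $\langle e_k,v-v'\rangle=g_k(v)-g_k(v')$, so the series $\sum_k\langle e_k,v-v'\rangle$ converges by Lemma \ref{lem:sum}. The vectors $e_k=d_{k+1}-\alpha d_k-\beta d_{k-1}$ telescope: with $c=x_1-\alpha x_0-\beta x_{-1}$,
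\[
c+\sum_{k=1}^ne_k=x_{n+1}-\alpha x_n-\beta x_{n-1}=(1-\alpha-\beta)x_n+d_{n+1}+\beta d_n .
\]
As $d_n\to0$ and $1-\alpha-\beta>0$, the sequence $\langle x_n,v-v'\rangle$ converges. Its limit equals both $\langle v,v-v'\rangle$ and $\langle v',v-v'\rangle$, so $v=v'$. The bounded sequence $\{x_k\}$ therefore has exactly one weak cluster point and converges weakly to it.
\end{proof}

\begin{remark}
Condition \eqref{par} is strictly weaker than Assumption \ref{A2}. For $\mu=\frac14$ and $\alpha=-\beta=\frac18$ we have $\kappa=\frac59<\frac35=\frac{1-\mu}{1+\mu}$, whereas the left side of (c) equals $\frac1{64}>0$.
\end{remark}

\begin{remark}\label{rem:steps}
The step-size rule was used only to obtain $\inf_k\lambda_k>0$ and \eqref{rel}. One can make the rule explicit by testing \eqref{armijo} at the trial points, setting $\lambda_1^{(1)}=\lambda_0$, and using $(w_{k-1},y_{k-1})$ in \eqref{adapt} for $k\ge2$, in the manner of \cite{LY}. Then $\{\lambda_k\}$ is still nonincreasing and bounded below by $\underline\lambda$, and \eqref{rel} holds with $\mu\lambda_k/\lambda_{k+1}$ in place of $\mu$. This factor tends to $\mu$, so it is eventually below some $\mu'\in(\mu,1)$ for which \eqref{par} remains true. Applying the proof to a tail of the sequence, with $\mu'$ in place of $\mu$, gives Theorem \ref{thm:main} for this version as well.
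\end{remark}

\section{Conclusions}

We have proved the weak convergence theorem of \cite{PLA} under its original hypotheses, using only basic Hilbert space facts. The single estimate \eqref{key} gives boundedness, vanishing residuals and the summability that makes the weak limit unique. Quasimonotonicity is used once, in Lemma \ref{lem:ball}. Apart from the signs of $\alpha$ and $\beta$, the three parameter restrictions of \cite{PLA} can be replaced by one bound on $\alpha+|\beta|$.

\end{document}
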